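# Minimax rates for warped nonparametric regression when both the predictor and the error are strong mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study univariate regression in which the predictor and the error form a stationary process with strong mixing coefficients $O(k^{-a})$, $a>1$. The errors are conditionally centered and have a bounded conditional moment of order above $2a/(a-1)$. The design density is known and may vanish, subject to a Muckenhoupt condition. For bounded functions in a weighted Besov ball with smoothness $s>0$ and integrability $\pi\ge p$, we determine the minimax $L_p$ risk up to constants. It has the order $n^{-sp/(2s+1)}$ of independent data if and only if an integral involving both the design and $a$ is finite. When the two processes are independent of each other and $s>1/(2a)$, the order is $n^{-sp/(2s+1)}+n^{-a}$ for every such design. For errors that are conditionally symmetric, or independent of the predictors, an estimator that does not use the smoothness attains the respective rates up to logarithmic factors.

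**Keywords** Nonparametric regression · Warped bases · $\alpha$-mixing · Muckenhoupt weights · Minimax risk

## 1 Introduction

Composing a basis with the distribution function of the predictor is a convenient way to handle an irregular design. Kerkyacharian and Picard (2004) showed that, for independent and identically distributed (IID) data, thresholding in a warped wavelet basis has $L_p$ risk of order at most $(\log n/n)^\theta$ over weighted Besov balls, where
$$\theta=\frac{sp}{2s+1}.$$
Their Muckenhoupt condition allows the design density to have zeros.

Theorem 2 of Gómez, Porto and Morettin (2021) states the same bound for time series. It requires normal errors, $s\ge1/2$ and $\pi\ge p>1$. One of the two sequences, predictor or error, may be strong mixing, but the other must be IID. The authors leave open the case of two mixing sequences and the case of non-normal errors.

We treat both cases and find the minimax risk up to constants. Throughout, the design is known, the regression function is bounded, $\pi\ge p\ge1$, and the mixing coefficients are $O(k^{-a})$ with $a>1$. The errors are conditionally centered, with a bounded conditional moment of order above $2a/(a-1)$. The results are as follows.

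1. If the pair is jointly mixing, then for every $s>0$ the rate is an explicit functional of the design (Theorem 1). A necessary and sufficient condition says when it equals $n^{-\theta}$ (Theorem 2). For every $a$, a zero of high enough order in the design density makes the rate polynomially slower. So the bound of Gómez et al. does not extend to all jointly mixing pairs, whatever the estimator.
2. If the two sequences are independent of each other and $s>1/(2a)$, the rate is $n^{-\min(\theta,a)}$ (Theorem 3). This setting contains that of Gómez et al., where the minimax rate is therefore $n^{-\theta}$.
3. If the errors are symmetric given the predictors, one estimator attains the first rate up to logarithms without knowing the smoothness or the mixing rate. With a large enough threshold constant, it also attains the second rate up to logarithms, without symmetry (Theorem 4).

Our estimators are not the hard threshold estimator of Gómez et al., and we make no claim about that estimator or its maxiset.

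Several other works are close to ours. For the squared loss, Baraud et al. (2001) treat $\beta$-mixing data, and Chesneau (2014, Sect. 4.3) treats an $\alpha$-mixing pair with a design density bounded away from zero. Kulik and Raimondo (2009) study warped wavelets with long memory errors. Caron Parte et al. (2026) allow dependent designs and conditionally Gaussian errors. They bound the empirical squared loss, and a term $n^{-a}$ appears in their upper bounds too. Bertin et al. (2026) obtain pointwise rates for a geometrically mixing design with IID errors. Dedecker and Merlevède (2017) give $L_p$ upper bounds for density estimation under dependence. Vanishing design densities are studied, for independent data and unwarped classes, by Gaïffas (2005) and Antoniadis et al. (2014). To our knowledge, the joint effect of mixing and of a sparse design on the minimax $L_p$ risk has not been determined before.

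We borrow several tools. Medians over blocks were used for mixing data by Lerasle and Oliveira (2011) and Lovas and Tukora (2026). Intervals formed from subsample estimators appear in Kuchibhotla et al. (2021) and Paul and Kuchibhotla (2024). Our comparison of resolution levels descends from Lepski et al. (1997) and Goldenshluger and Nemirovski (1997). The use of random signs to sum variances comes from Rio (2017, Chap. 1). Markov chains with long holding times, and integral conditions that combine a mixing rate with a quantile function, appear in Doukhan et al. (1994).

Section 2 collects background material. Section 3 gives the model, the rate and the estimators. Section 4 states the results and Section 5 concludes. All proofs are in the Appendix.

## 2 Background

### 2.1 Warped multiresolution spaces

Let $G$ be a strictly increasing distribution function on $[0,1]$ with density $g$. Suppose that $G^{-1}$ is absolutely continuous, with derivative $\omega=1/(g\circ G^{-1})$. Then $\mu(du)=\omega(u)\,du$ is a probability measure. We write $\|\cdot\|_p$ for the norm of $L_p(\mu)$ and $|S|$ for the Lebesgue measure of $S$. To a function $f$ we associate $F=f\circ G^{-1}$, so that $\int_0^1|f|^p\,dx=\|F\|_p^p$.

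Let $\mathcal D_j$ be the partition of $[0,1)$ into dyadic intervals of length $2^{-j}$, and fix an integer $N\ge1$. Let $\phi$ be the vector of the first $N$ orthonormal Legendre polynomials on $[0,1)$, set to zero elsewhere. For $I=[k2^{-j},(k+1)2^{-j})$ put $\phi_I(u)=\phi(2^ju-k)$.

Let $P_j$ be the orthogonal projection in $L_2(du)$ onto the span of the coordinates of the $\phi_I$, $I\in\mathcal D_j$. These are the multiresolution spaces of the multiwavelets of Alpert (1993), and composition with $G$ warps them. For $I\in\mathcal D_j$,
$$\sup_I|P_jF|\le C\,|I|^{-1}\int_I|F|\,du. \tag{1}$$

### 2.2 Muckenhoupt weights and weighted Besov balls

For $1\le\pi<\infty$, the weight $\omega$ belongs to $A_\pi$ if and only if
$$\mu(I)\Big(|I|^{-1}\int_I|F|\,du\Big)^\pi\le C\int_I|F|^\pi\,d\mu \tag{2}$$
for all intervals $I\subset[0,1]$ and all measurable $F$. These classes increase with $\pi$, and $A_\infty$ is their union. For $\omega\in A_\infty$ there is $\eta\in(0,1]$ such that, for all measurable $S\subset I$,
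$$c\,(|S|/|I|)^{1/\eta}\le\mu(S)/\mu(I)\le C\,(|S|/|I|)^{\eta}. \tag{3}$$
See García-Cuerva and Rubio de Francia (1985, Chap. IV).

Let $\Delta_h^NF(u)$ be the $N$th difference with step $h$, taken as zero if $u+Nh\notin[0,1]$. For $0<s<N$ and $L,M>0$, define
$$\mathcal F=\big\{f:\ |f|\le M,\ \ \|\Delta_h^NF\|_\pi\le L|h|^s\ \text{ for all }h\big\}.$$
This is a ball of the space $B_{s,\pi,\infty}(\omega)$ used by Gómez et al., with the bound on $f$ made explicit. We use Whitney's inequality with the averaged modulus of smoothness (DeVore and Lorentz 1993, Chap. 6, Sects. 4 and 5):
$$\inf_{\deg P<N}\int_I|F-P|\,du\le\frac C{|I|}\int_0^{|I|}\!\int_I|\Delta_h^NF(u)|\,du\,dh. \tag{4}$$

### 2.3 Strong mixing

For a stationary process, $\alpha(k)$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over events $A$ determined by times $i\le0$ and $B$ determined by times $i\ge k$. If $\chi$ and $\chi'$ are random variables determined by these two sets of times and $r>2$, then (Davydov 1968)
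$$|\mathrm{Cov}(\chi,\chi')|\le C\,\alpha(k)^{1-2/r}\,(E|\chi|^r\,E|\chi'|^r)^{1/r}. \tag{5}$$
The coefficient of a vector of independent processes is at most the sum of their coefficients (Bradley 2005, Theorem 5.1).

## 3 Model specification and estimation

We observe $(X_i,Y_i)$, $i=1,\dots,n$, where
$$Y_i=f(X_i)+\epsilon_i$$
and $X_i$ has the known distribution function $G$ of Section 2.1. Thus $U_i=G(X_i)$ is uniform and $Y_i=F(U_i)+\epsilon_i$.

**Assumption 1.** The process $\{(X_i,\epsilon_i),i\in\mathbb Z\}$ is stationary, and
$$\alpha(k)\le C_\alpha k^{-a}\quad(k\ge1),\qquad E(\epsilon_0\mid X_0)=0,\qquad E(|\epsilon_0|^r\mid X_0)\le\sigma^r .$$
Here $a>1$, $r>2a/(a-1)$ and $C_\alpha,\sigma>0$ are fixed.

**Assumption 2.** We have $1\le p<\infty$, $p\le\pi\le\infty$ and $\omega\in A_\pi$.

No joint density of $(X_0,X_k)$ is assumed. We consider three classes of laws.

- $\mathcal P$ contains all laws that satisfy Assumption 1 and have design distribution $G$.
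- $\mathcal P_{\rm sym}\subset\mathcal P$ contains those for which the processes $\{(X_i,\epsilon_i)\}$ and $\{(X_i,-\epsilon_i)\}$ have the same law. This holds if the error process is centered Gaussian given the predictors.
- $\mathcal P_{\rm ind}\subset\mathcal P$ contains those for which the processes $\{X_i\}$ and $\{\epsilon_i\}$ are independent.

Constants $c,C>0$ may depend on $G$ and on all fixed parameters, but not on $n$, on $f\in\mathcal F$ or on the law in $\mathcal P$. The symbol $\asymp$ denotes bounds in both directions with such constants. All statements are for sufficiently large $n$.

### 3.1 Risk and rate

The minimax risk over a class of laws $\mathcal Q$ is
$$R_n(\mathcal Q)=\inf_{\hat f}\ \sup_{f\in\mathcal F,\ P\in\mathcal Q}E\int_0^1|\hat f-f|^p\,dx .$$

List $\mathcal D_j$ as $I_{j,1},\dots,I_{j,2^j}$ in order of nonincreasing $\mu$-mass, so that the intervals where the design is sparsest come first. Define the step function
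$$e_j(u)=\Big(\frac{2^j}{n}\Big)^{1/2}\Big(\frac{2^j}{\ell}\Big)^{1/(2a)},\qquad u\in I_{j,\ell}.$$
Then put
$$\tau_j=\max\{\tau\in[0,1]:\|e_j\wedge\tau\|_\pi\le2^{-js}\},\qquad\rho_j=\|e_j\wedge\tau_j\|_p^p,\qquad\Psi(n)=\sum_{j\ge0}\rho_j. \tag{6}$$
Note that $\tau_j\ge2^{-js}$, $\rho_j\le2^{-jsp}$ and $\rho_0=n^{-p/2}$.

### 3.2 Estimators

Given an integer $K$, let $m=\lfloor n/(2K)\rfloor$ and form the separated blocks
$$H_k=\{2(k-1)m+1,\dots,(2k-1)m\},\qquad k=1,\dots,K.$$
For $I\in\mathcal D_j$ let
$$\Gamma_{k,I}=\frac{2^j}m\sum_{i\in H_k}\phi_I(U_i)\phi_I(U_i)^\top .$$
Call block $k$ *active* on $I$ if $\|\Gamma_{k,I}-\mathrm{Id}\|_{\rm op}\le1/2$. In that case define, for $u\in I$, the least squares estimate
$$\hat F_{k,j}(u)=\phi_I(u)^\top\Gamma_{k,I}^{-1}\,\frac{2^j}m\sum_{i\in H_k}\phi_I(U_i)Y_i .$$
Otherwise put $\hat F_{k,j}(u)=0$. Let $J=\lceil\log_2n\rceil$. To *project* a number on a closed interval means to replace it by the nearest point of the interval.

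**The estimator $\tilde f$.** Fix an odd $K>p$ and a large constant $\lambda$. Let $\bar F_j(u)$ be the median of $\hat F_{k,j}(u)$ over $k$. Starting from $0$, project successively on
$$[\bar F_j(u)-\lambda\tau_j,\ \bar F_j(u)+\lambda\tau_j],\qquad j=J,J-1,\dots,0,$$
and finally on $[-M,M]$. Call the result $\tilde F(u)$, and set $\tilde f=\tilde F\circ G$.

**The adaptive estimator $\hat f$.** Take $K=4\lceil8p\log n\rceil$ and a constant $\kappa\ge0$. For $u\in I\in\mathcal D_j$, put
$$y_k^\pm=\hat F_{k,j}(u)\pm\kappa(2^j/m)^{1/2}$$
if block $k$ is active on $I$, and $y_k^\pm=\pm\infty$ otherwise. Let $Q_j(u)$ be the interval from the $(K/4)$th smallest $y_k^-$ to the $(K/4)$th largest $y_k^+$. It is nonempty because $y_k^-\le y_k^+$. Starting from $0$, project successively on $Q_0(u),\dots,Q_J(u)$, and finally on $[-M,M]$. Call the result $\hat F(u)$, and set $\hat f=\hat F\circ G$.

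The second estimator uses only $G$, $N$, $M$, $p$ and $\kappa$.

## 4 Theoretical results

### 4.1 A simple case

The following informal calculation explains (6). Suppose that, whenever $U_i$ enters a set $S$ of length $t$, the pair $(U_i,\epsilon_i)$ stays frozen for about $T$ steps. This contributes at most about $t$ to $\alpha(T)$, so Assumption 1 permits $T\approx t^{-1/a}$. An interval of length $2^{-j}$ inside $S$ then receives only about $n2^{-j}/T$ distinct observations. The standard error there is $(2^j/n)^{1/2}t^{-1/(2a)}$, which is the value of $e_j$ when $t=\ell2^{-j}$.

Thus the mixing condition limits the *probability* of the frozen region, while the loss measures its *length* on the original axis. The worst case places the region where $g$ is smallest. The cap $\tau_j$ expresses the constraints on $f$ at level $j$.

### 4.2 The general case

For $I\in\mathcal D_j$ define
$$V_{k,I}=\frac{2^j}m\sum_{i\in H_k}\phi_I(U_i)(F-P_jF)(U_i),\qquad W_{k,I}=\frac{2^j}m\sum_{i\in H_k}\phi_I(U_i)\epsilon_i .$$
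Put $Z_{k,I}=\|\Gamma_{k,I}-\mathrm{Id}\|_{\rm op}+|V_{k,I}|+|W_{k,I}|$ and $\sigma_I^2=EZ_{1,I}^2$. A single $\sigma_I^2$ may be much larger than $2^j/m$, but few of them can be large at once.

**Proposition 1.** *Under Assumption 1, if $|f|\le M$, the $\ell$th largest of the numbers $\sigma_I$, $I\in\mathcal D_j$, is at most $C(2^j/m)^{1/2}(2^j/\ell)^{1/(2a)}$.*

Our main result is the following.

**Theorem 1.** *Under Assumptions 1 and 2, for every $0<s<N$,*
$$R_n(\mathcal P)\asymp R_n(\mathcal P_{\rm sym})\asymp\Psi(n)+n^{-a}.$$
*The upper bound is attained by $\tilde f$. The lower bound holds even among laws for which each single $\epsilon_i$ is normal and independent of the whole sequence of predictors.*

Let $\Phi(t)=\sup\{\mu(S):|S|\le t\}$. This is the largest length of a subset of $[0,1]$ whose design probability is at most $t$. Put
$$\gamma=1-\frac p{(2s+1)\pi},\qquad\mathcal J=\begin{cases}\displaystyle\int_0^1\Phi(t)\,t^{-p/(2a)}\,\frac{dt}t,&\pi=p,\\[3mm]\displaystyle\int_0^1\Phi(t)^\gamma\,t^{-\theta/a}\,\frac{dt}t,&\pi>p.\end{cases}$$

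**Theorem 2.** *Assume the conditions of Theorem 1. If $\mathcal J<\infty$, then $a>\theta$ and $R_n(\mathcal P)\asymp\Psi(n)\asymp n^{-\theta}$. If $\mathcal J=\infty$, then $n^\theta R_n(\mathcal P)\to\infty$.*

For a density with a zero of polynomial order, the slower rate is explicit.

**Corollary 1.** *In Theorem 1, let $g(x)=\beta^{-1}x^{1/\beta-1}$ with $0<\beta\le1$, so that $\omega(u)=\beta u^{\beta-1}\in A_1$. Suppose that $s'=s-\beta/\pi>0$. If $a\beta\gamma>\theta$, then $R_n(\mathcal P)\asymp n^{-\theta}$. If $a\beta\gamma<\theta$, then*
$$R_n(\mathcal P)\asymp n^{-\min(\zeta,a)},\qquad\zeta=\frac{s'p+\beta}{2s'+1+1/a}<\theta .$$

For example, take $p=\pi=2$, $s>\beta/2$ and $\beta<1/a$. The minimax mean integrated square error then has order $n^{-2s/(2s+1+1/a-\beta)}$.

The next result shows that the design does not affect the rate when the two processes are independent and $s>1/(2a)$.

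**Theorem 3.** *Under Assumptions 1 and 2, if $1/(2a)<s<N$, then*
$$R_n(\mathcal P_{\rm ind})\asymp n^{-\theta}+n^{-a}.$$
*The lower bound holds even with IID normal errors.*

Finally we consider adaptation. Here $m\asymp n/\log n$.

**Theorem 4.** *Let Assumptions 1 and 2 hold, with $0<s<N$. The following bounds are uniform over $f\in\mathcal F$ and over the stated class of laws.*

*(i) On $\mathcal P_{\rm sym}$, for any fixed $\kappa\ge0$,*
$$E\int_0^1|\hat f-f|^p\,dx\le C\{\Psi(m)+(\log n)^2m^{-a}\}\le C(\log n)^{\max(p/2,\,a+2)}R_n(\mathcal P_{\rm sym}).$$
*If $\mathcal J<\infty$, the risk is at most $C(\log n/n)^\theta$.*

*(ii) On $\mathcal P_{\rm ind}$, if $s>1/(2a)$ and $\kappa\ge\kappa_0(N,a,r,\sigma,C_\alpha)$,*
$$E\int_0^1|\hat f-f|^p\,dx\le C\{(\log n/n)^\theta+(\log n)^{a+2}n^{-a}\}.$$

To compare, Gómez et al. assume $\sum_h(h+1)^{c-2}\alpha(h)^{\delta/(c+\delta)}<\infty$ for an even integer $c>p$ and some $\delta>0$. Since $\alpha$ is monotone, this gives $\alpha(h)=O(h^{-a})$ with
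$$a=(c-1)(c+\delta)/\delta>\max(1,p/2).$$
Hence $a>\theta$, and $s\ge1/2$ implies $s>1/(2a)$. Also $A_p\subset A_\pi$, and normal errors have all moments. For mutually independent sequences that *both* satisfy their mixing condition, Theorem 3 therefore gives $n^{-\theta}$, and Theorem 4(ii) gives $(\log n/n)^\theta$ adaptively.

## 5 Conclusion

For a known Muckenhoupt design and a polynomial mixing exponent $a>1$, we have found the minimax $L_p$ risk over bounded weighted Besov balls with $\pi\ge p$, under the moment condition of Assumption 1. Under joint mixing, the dependence can concentrate where the design is sparse, and the integral $\mathcal J$ decides whether this changes the rate.

We have not treated unknown $G$, $a\le1$ or $\pi<p$. The estimators that attain the exact rates use the smoothness and the mixing exponent. We do not claim that the logarithms in Theorem 4 are necessary, and adaptation over the whole class $\mathcal P$ is left open.

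## Appendix: Proofs

### A.1 Three lemmas

For $u\in I\in\mathcal D_j$, let $b_j(u)=|I|^{-1}\int_I|F-P_jF|$.

**Lemma 1.** *For $f\in\mathcal F$ there are functions $1\ge B_0\ge B_1\ge\dots\ge0$ such that $\|B_j\|_\pi\le2^{-js}$ and $|F-P_jF|+b_j\le CB_j$ almost everywhere.*

*Proof.* The operator $P_j$ reproduces polynomials of degree less than $N$. So (1) and (4) give, on $I\in\mathcal D_j$,
$$b_j\le C2^j\int_0^{2^{-j}}\Big(|I|^{-1}\int_I|\Delta_h^NF|\,du\Big)dh .$$
Minkowski's inequality and (2) yield $\|b_j\|_\pi\le C2^{-js}$. For $\pi=\infty$ this is immediate.

By (1), $|P_{j+1}F-P_jF|=|P_{j+1}(F-P_jF)|\le Cb_j$. Also $P_jF\to F$ at Lebesgue points, so $|F-P_jF|\le C\sum_{i\ge j}b_i$ almost everywhere. Since $|F-P_jF|+b_j\le CM$, the functions $B_j=1\wedge c\sum_{i\ge j}b_i$ have the required properties for small $c$. ∎

We use the conventions $B_{-1}=\tau_{-1}=1$ and $\rho_{-1}=\rho_0$.

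**Lemma 2.** *(a) Suppose that $0\le B\le1$ and $\|B\|_\pi\le2^{-js}$. Then $\int_{\{B>\tau_j\}}B^p\,d\mu\le\rho_j$. If also $B\le e_j$, then $\|B\|_p^p\le2\rho_j$.*

*(b) Let $v\ge0$ be constant on the intervals of $\mathcal D_j$. Suppose that, for each $\ell$, its $\ell$th largest value is at most $C$ times the value of $e_j$ on $I_{j,\ell}$. Then $\|v\wedge\tau_{j-1}\|_p^p\le C'\rho_{j-1}$.*

*Proof.* (a) If $\tau_j=1$ or $\pi=\infty$, then $B\le\tau_j$ almost everywhere. Otherwise $\|e_j\wedge\tau_j\|_\pi=2^{-js}$ by continuity, and
$$\int_{\{B>\tau_j\}}B^p\,d\mu\le\tau_j^{p-\pi}\|B\|_\pi^\pi\le\tau_j^{p-\pi}\|e_j\wedge\tau_j\|_\pi^\pi\le\rho_j .$$
For the second claim, note that $B\le e_j\wedge\tau_j$ on $\{B\le\tau_j\}$.

(b) The largest values of $e_j$ lie on the heaviest intervals. So the rearrangement inequality gives $\|v\wedge\tau_{j-1}\|_p\le C\|e_j\wedge\tau_{j-1}\|_p$. This settles $j=0$.

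Let $j\ge1$, and suppose that $e_j>t$ on exactly $\ell\ge1$ intervals. These lie in at most $\ell'=\min(\ell,2^{j-1})$ intervals of $\mathcal D_{j-1}$. On the $\ell'$ heaviest intervals of $\mathcal D_{j-1}$ we have $e_{j-1}>2^{-(1+1/a)/2}t\ge t/2$. Hence $\mu(e_j>t)\le\mu(2e_{j-1}>t)$ for all $t\ge0$. It follows that $\|e_j\wedge\tau_{j-1}\|_p^p\le2^p\rho_{j-1}$. ∎

**Lemma 3.** *For each $k$, let an event of probability at most $q\le1$ be determined by the variables in block $H_k$. Let $\nu_k$ count how many of the first $k$ events occur. Then*
$$P(\nu_K\ge t)\le P(\mathrm{Bin}(K,q)\ge t)+K\alpha(m).$$
*In particular,*
$$P(\nu_K\ge K/2)\le2^Kq^{K/2}+K\alpha(m),\qquad P\big(\nu_K\ge(q+\tfrac18)K\big)\le e^{-K/32}+K\alpha(m).$$

*Proof.* We may take $t$ to be an integer. Apply the definition of $\alpha(m)$ to $\{\nu_{k-1}=t-1\}$ and the $k$th event. This gives
$$P(\nu_k\ge t)\le(1-q)P(\nu_{k-1}\ge t)+qP(\nu_{k-1}\ge t-1)+\alpha(m).$$
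Binomial tails satisfy this recursion with equality and without the last term, so the first claim follows by induction. The other two follow from a union bound and from Hoeffding's inequality. ∎

### A.2 Proof of Proposition 1

The quantities $\Gamma_{1,I}-\mathrm{Id}$, $V_{1,I}$ and $W_{1,I}$ have mean zero. Each of their entries has the form
$$\frac{2^j}m\sum_{i\le m}\{\chi_I(U_i,\epsilon_i)-E\chi_I\},\qquad|\chi_I(u,z)|\le C(1+|z|)\mathbf 1_I(u).$$
Take any $\ell$ intervals of $\mathcal D_j$, and let $t=\ell2^{-j}$ be their total length. For signs $\xi_I=\pm1$, put $\chi=\sum_I\xi_I\chi_I$, where the sum is over these intervals.

The intervals are disjoint, so $E\chi^2\le Ct$ and $E|\chi|^r\le Ct$. Use the Cauchy–Schwarz inequality for lags up to $t^{-1/a}$, and (5) for larger lags. Since $a(1-2/r)>1$,
$$\mathrm{Var}\sum_{i\le m}\chi(U_i,\epsilon_i)\le Cm\Big(t^{1-1/a}+t^{2/r}\sum_{k>t^{-1/a}}k^{-a(1-2/r)}\Big)\le Cm\,t^{1-1/a}.$$
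The average of the left side over all choices of signs is $\sum_I\mathrm{Var}\sum_i\chi_I(U_i,\epsilon_i)$. Summing over the entries gives $\sum_I\sigma_I^2\le C4^jm^{-1}t^{1-1/a}$. Choose the $\ell$ intervals with the largest $\sigma_I$ and divide by $\ell$. ∎

We record some facts for later use. For $u\in I\in\mathcal D_j$ and an active block,
$$\hat F_{k,j}(u)-P_jF(u)=\phi_I(u)^\top\Gamma_{k,I}^{-1}(V_{k,I}+W_{k,I}),\qquad\|\Gamma_{k,I}^{-1}\|_{\rm op}\le2. \tag{7}$$
For an inactive block, $Z_{k,I}>1/2$ and the error is at most $M$. Therefore, for almost every $u\in I$,
$$|\hat F_{k,j}(u)-F(u)|\le C_1\{B_j(u)+Z_{k,I}\},\qquad E|V_{k,I}|\le CB_j(u),\qquad P(\text{inactive on }I)\le4\sigma_I^2. \tag{8}$$
We write $\sigma_j(u)=\sigma_I$ for $u\in I\in\mathcal D_j$.

### A.3 The upper bound in Theorem 1

Here $K$ is fixed, so $m\asymp n$. Take $\lambda\ge2C_1$. Fix a point $u$ at which (8) holds for all $j$, and omit it from the notation. Let $\bar Z_j$ be the median over $k$ of $Z_{k,I}$, where $u\in I\in\mathcal D_j$. By (8),
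$$D_j:=|\bar F_j-F|\le C_1(B_j+\bar Z_j).$$

*A deterministic bound.* Projection on an interval that contains $F$ does not increase the error. So if $D_j\le\lambda\tau_j$ for all $j\le J$, then $|\tilde F-F|\le2\lambda\tau_J$.

Otherwise, let $j$ be the smallest index with $D_j>\lambda\tau_j$. After the projection at level $j$, the error is at most $2D_j$. All the remaining intervals contain $F$, and the next one has length at most $C\tau_{j-1}$. Thus $|\tilde F-F|\le C(D_j\wedge\tau_{j-1})$.

If $\bar Z_j\ge B_j$, then $D_j\le2C_1\bar Z_j$. If not, then $\lambda\tau_j<D_j\le2C_1B_j$, and so $B_j>\tau_j$. In all cases,
$$|\tilde F-F|^p\le C\Big\{\tau_J^p+\sum_{j=0}^J(\bar Z_j\wedge\tau_{j-1})^p+\sum_{j=0}^JB_j^p\,\mathbf 1_{\{B_j>\tau_j\}}\Big\}. \tag{9}$$

*Expectations.* Let $x_n=n^{a/p}$, and let $\Omega$ be the event that $\bar Z_j\le x_n\sigma_j$ for all $j\le J$. Outside $\Omega$, at least half of the blocks have $Z_{k,I}>x_n\sigma_I$ at some level. For one block this has probability at most $(J+1)x_n^{-2}$. Since $K>p$, Lemma 3 gives $P(\Omega^c)\le Cn^{-a}$.

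The same lemma gives $P(\bar Z_j>x\sigma_j)\le2^Kx^{-K}+Cn^{-a}$ for $x\ge1$. Hence
$$E(\bar Z_j^p\mathbf 1_\Omega)\le\sigma_j^p\Big(1+\int_1^{x_n}px^{p-1}(2^Kx^{-K}+Cn^{-a})\,dx\Big)\le C\sigma_j^p .$$
Use (9) on $\Omega$, and the bound $|\tilde F-F|\le2M$ outside it. We obtain
$$E|\tilde F-F|^p\le C\Big\{n^{-a}+\tau_J^p+\sum_{j=0}^J(\sigma_j\wedge\tau_{j-1})^p+\sum_{j=0}^JB_j^p\,\mathbf 1_{\{B_j>\tau_j\}}\Big\}.$$
Since $e_J\ge1$, we have $\tau_J^p=\rho_J$. Integrate against $\mu$ and apply Proposition 1 and Lemma 2. The result is $E\|\tilde F-F\|_p^p\le C\{n^{-a}+\Psi(n)\}$. ∎

### A.4 The structure of $\Psi$

For $0\le l\le j$, let $S_{j,l}$ be the union of $I_{j,1},\dots,I_{j,2^{j-l}}$. It has length $2^{-l}$. Put
$$\mu_{j,l}=\mu(S_{j,l}),\qquad e_{j,l}=(2^{j+l/a}/n)^{1/2},\qquad\Phi_l=\Phi(2^{-l}).$$
We have $e_j\ge e_{j,l}$ on $S_{j,l}$. We also have $e_j\le2e_{j,l}$ on $S_{j,l}\setminus S_{j,l+1}$, where $S_{j,j+1}=\emptyset$.

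The number $\mu_{j,l}$ is the largest mass of a union of intervals of $\mathcal D_j$ with length at most $2^{-l}$, so it is nondecreasing in $j$. It tends to $\Phi_l$, because the dyadic averages of $\omega$ converge in $L_1(du)$.

**Lemma 4.** *For $d\ge1$ and $l+d\le j$, we have $\mu_{j,l+d}\le C2^{-\eta d}\mu_{j,l}$. Consequently $\Phi_{l+d}\le C2^{-\eta d}\Phi_l$.*

*Proof.* Let $S=S_{j,l+d}$, and consider the maximal dyadic intervals $I$ with $|S\cap I|>2^{-d}|I|$. They are disjoint, cover $S$ and have level at most $j$. Their total length is at most $2^d|S|=2^{-l}$, so their total mass is at most $\mu_{j,l}$. None of them is $[0,1)$, so maximality gives $|S\cap I|\le2^{1-d}|I|$. Apply (3) to each of them and sum. ∎

Call $(j,l)$ *admissible* if $l\le j$ and $e_{j,l}\le\tau_j$. For such a pair,
$$e_{j,l}\mathbf 1_{S_{j,l}}\le e_j\wedge\tau_j,\qquad\text{and hence}\qquad e_{j,l}\,\mu_{j,l}^{1/\pi}\le2^{-js}. \tag{10}$$
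Let $j_*$ be the largest integer with $2^{j_*(2s+1)}\le n$. By (10) and $\tau_j\ge2^{-js}$, the pair $(j,0)$ is admissible exactly when $j\le j_*$.

Decreasing $l$ preserves admissibility. So the values of $l$ that occur in admissible pairs form a set $\{0,\dots,l_*\}$. Moreover, the largest $j$ for which $(j,l)$ is admissible, denoted $j(l)$, is nonincreasing in $l$. Write
$$S_l=S_{j(l),l},\qquad A_l=e_{j(l),l}\le1 .$$

**Lemma 5.** *We have $cn^{-\theta}\le\Psi(n)\le C\sum_{l=0}^{l_*}\mu(S_l)A_l^p$.*

*Proof.* The first bound follows from $\rho_{j_*}\ge A_0^p\asymp n^{-\theta}$. For the second, the levels $j>j_*$ contribute at most $\sum_{j>j_*}2^{-jsp}\le CA_0^p$, and $\mu(S_0)=1$.

For $j\le j_*$ and a given $u$, take the largest $l$ such that $(j,l)$ is admissible and $u\in S_{j,l}$. Then either $u\notin S_{j,l+1}$ or $\tau_j<e_{j,l+1}$. In both cases $e_j(u)\wedge\tau_j\le2e_{j,l}$. Hence
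$$\sum_{j\le j_*}\rho_j\le2^p\sum_{(j,l)\ \text{admissible}}\mu_{j,l}\,e_{j,l}^p .$$
For fixed $l$, we have $\mu_{j,l}\le\mu(S_l)$ when $j\le j(l)$, and $e_{j,l}$ grows geometrically in $j$. Summing over $j$ completes the proof. ∎

### A.5 The lower bound in Theorem 1

Fix a smooth $\psi:\mathbb R\to[0,1]$ that has compact support in $(0,1)$ and equals $1$ on $[1/3,2/3]$. Let $\psi_I$ be its affine rescaling to $I$. Choose $\sigma_0$ so that the $r$th absolute moment of $\mathcal N(0,\sigma_0^2)$ equals $\sigma^r$. The laws constructed below depend on $n$, as the definition of $R_n$ permits.

**Step 1: disjoint sets.** Fix a large integer $d\ge2$. Let $\Lambda\subset\{0,\dots,l_*\}$ be a residue class modulo $d$ that carries at least a fraction $1/d$ of the sum in Lemma 5. For $l\in\Lambda$ put
$$E_l=S_l\setminus\bigcup_{l'\in\Lambda,\ l'>l}S_{l'} .$$
These sets are disjoint. Since $j(l')\le j(l)$ for $l'>l$, the set $E_l$ is the union of a family $\mathcal I_l\subset\mathcal D_{j(l)}$. By Lemma 4,
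$$\mu(S_{l'})\le\mu_{j(l),l'}\le C2^{-\eta(l'-l)}\mu(S_l).$$
So $\mu(E_l)\ge\mu(S_l)/2$ when $d$ is large enough. Therefore
$$\sum_{l\in\Lambda}\mu(E_l)A_l^p\ge c\,\Psi(n). \tag{11}$$

**Step 2: the hypotheses.** For $\xi_I\in\{0,1\}$ and a small constant $c_0$, let
$$F_\xi=c_0\sum_{l\in\Lambda}\sum_{I\in\mathcal I_l}\xi_IA_l\psi_I .$$
Let $F_{\xi,j}$ collect the terms with $j(l)=j$, and let $w_j=e_j\wedge\tau_j$, extended by zero to $\mathbb R$. By (10) and disjointness,
$$|F_{\xi,j}|\le c_0w_j,\qquad|F_{\xi,j}^{(N)}|\le Cc_02^{jN}w_j .$$

A translation by a multiple of $2^{-j}$ cannot increase $\|w_j\|_\pi$, because the largest values of $w_j$ already lie on the heaviest intervals. Any other translate of $w_j$ is bounded by the sum of two such translates. So $\|w_j(\cdot+t)\|_\pi\le2\cdot2^{-js}$ for all real $t$.

The difference $\Delta_h^NF_{\xi,j}$ is a fixed linear combination of translates of $F_{\xi,j}$. It is also $h^N$ times an average of translates of $F_{\xi,j}^{(N)}$. Since $0<s<N$, it follows that
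$$\|\Delta_h^NF_\xi\|_\pi\le Cc_0\sum_{j\ge0}2^{-js}\min(1,2^j|h|)^N\le Cc_0|h|^s .$$
Also $|F_\xi|\le c_0$. Thus $F_\xi\circ G\in\mathcal F$ for small $c_0$.

**Step 3: the process.** For $l\in\Lambda$ and a small $\delta\in(0,1]$, put
$$t_l=\sum_{l'\in\Lambda,\ l'>l}|E_{l'}|\le\tfrac12,\qquad q_l=\frac{|E_l|}{1-t_l}\le\min(1,2^{1-l}),\qquad T_l=\max(1,\delta2^{l/a}).$$
We build independent stationary Markov chains, one for each $l\in\Lambda$. A *draw* for chain $l$ is the state "off" with probability $1-q_l$. Otherwise it is a pair $(u,z)$, with $u$ uniform on $E_l$ and $z$ an independent $\mathcal N(0,\sigma_0^2)$ variable. At each time, the chain takes a fresh draw with probability $1/T_l$, and otherwise keeps its state.

Let $(U_i,\epsilon_i)$ be the state of the chain of largest index that is not off at time $i$. If all chains are off, take a fresh pair, with $U_i$ uniform outside $\bigcup_lE_l$ and $\epsilon_i$ an independent $\mathcal N(0,\sigma_0^2)$ variable.

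We have $\prod_{l'\in\Lambda,\,l'>l}(1-q_{l'})=1-t_l$, so chain $l$ is selected with probability $|E_l|$. Thus $U_i$ is uniform, and we set $X_i=G^{-1}(U_i)$.

Let $\mathcal H$ be generated by all the randomness except the normal coordinates. The predictors are $\mathcal H$-measurable. Given $\mathcal H$, the errors form a centered Gaussian process with variance $\sigma_0^2$. This proves the symmetry and moment conditions. It also shows that each $\epsilon_i$ is independent of the sequence of predictors.

It remains to check mixing. By the Markov property, the covariance of a past event and a future event of chain $l$ at lag $k$ equals $(1-1/T_l)^k$ times the covariance of two $[0,1]$-valued functions of a single draw. Each of these functions is constant outside an event of probability $q_l$, so its variance is at most $q_l$. By subadditivity over independent processes,
$$\alpha(k)\le\sum_{l:\,T_l>1}2^{1-l}\exp(-k2^{-l/a}/\delta)\le C(\delta/k)^a .$$
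Fix $\delta$ so small that the right side is at most $C_\alpha k^{-a}$. The law then belongs to $\mathcal P_{\rm sym}$.

**Step 4: testing.** Let $\xi$ and $\xi'$ differ only at $I\in\mathcal I_l$. Given $\mathcal H$, the responses are a function of independent $\mathcal N(F_\xi(u),\sigma_0^2)$ variables, one for each pair $(u,z)$ in force at some time $1,\dots,n$. The expected number of these pairs with $u\in I$ is
$$\Big(1+\frac{n-1}{T_l}\Big)\frac{q_l|I|}{|E_l|}\le2|I|+\frac{2n|I|2^{-l/a}}\delta\le\frac4{\delta A_l^2}.$$
Here we used $A_l^2=2^{l/a}/(n|I|)\le1$.

So the Kullback–Leibler divergence between the two laws of the data is at most $2c_0^2/(\delta\sigma_0^2)$. For small $c_0$, Pinsker's inequality bounds their total variation distance by $1/2$. For any estimator $F^\circ$, it follows that
$$E_\xi\int_I|F^\circ-F_\xi|^p\,d\mu+E_{\xi'}\int_I|F^\circ-F_{\xi'}|^p\,d\mu\ge2^{-p}\int_I|F_\xi-F_{\xi'}|^p\,d\mu\ge cA_l^p\mu(I).$$
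The last inequality uses (3) for the middle third of $I$. Average over $\xi$ and sum over $I$, as in Assouad's method. With (11), this gives $R_n(\mathcal P_{\rm sym})\ge c\Psi(n)$.

**Step 5: the term $n^{-a}$.** Take one stationary on/off chain that is redrawn with probability $1/n$ at each time. Each draw is "on" with probability $q=\delta n^{-a}\le1/2$. Given the chain, let the $U_i$ be independent. They are uniform on $[0,1/2)$ when the chain is on, and have density $(1-2q\mathbf 1_{[0,1/2)})/(1-q)$ when it is off. Each $U_i$ is then uniform on $[0,1]$. Let the errors be IID $\mathcal N(0,\sigma_0^2)$, independent of everything else.

As in Step 3, $\alpha(k)\le qe^{-k/n}\le C\delta k^{-a}$. So for small $\delta$ the law lies in $\mathcal P_{\rm sym}\cap\mathcal P_{\rm ind}$.

With probability at least $q(1-1/n)^{n-1}\ge q/e$, the chain is on at all times $1,\dots,n$. On that event, $F=0$ and $F=c_0\psi_{[1/2,1)}$ produce the same data. Both correspond to members of $\mathcal F$ for small $c_0$, and their distance in $L_p(\mu)$ is a positive constant. Hence every estimator has risk at least $cn^{-a}$ at one of them. ∎

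### A.6 Proofs of Theorem 2 and Corollary 1

Since $\Phi$ is monotone, $\mathcal J$ is finite exactly when the corresponding series is finite:
$$\sum_l\Phi_l2^{lp/(2a)}\quad(\pi=p),\qquad\sum_l\Phi_l^\gamma2^{l\theta/a}\quad(\pi>p).$$
As $\Phi(t)\ge t$, finiteness forces $a>p/2$ or $a\gamma>\theta$, respectively. In both cases $a>\theta$. By Theorem 1 and Lemma 5, it suffices to show that $n^\theta\Psi(n)$ is bounded if the series converges, and tends to infinity if it diverges.

**The case $\pi=p$.** Here $\rho_j=\min(2^{-jsp},\|e_j\wedge1\|_p^p)$, and
$$\|e_j\|_p^p\le C(2^j/n)^{p/2}\sum_l\Phi_l2^{lp/(2a)} .$$
If the series converges, splitting the sum over $j$ at $j_*$ gives $\Psi(n)\le Cn^{-\theta}$.

Suppose it diverges. Fix integers $i$ and $l_0$, and let $j=j_*-i$. For large $n$, all $l\le l_0$ satisfy $l\le j$, $e_{j,l}\le1$ and $\mu_{j,l}\ge\Phi_l/2$. Since $e_{j,l}$ grows geometrically in $l$, we have $\sum_{l\le l_0}e_{j,l}^p\mathbf 1_{S_{j,l}}\le C(e_j\wedge1)^p$. Therefore
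$$\liminf_nn^\theta\Psi(n)\ge\min\Big(2^{isp},\ c\,2^{-ip/2}\sum_{l\le l_0}\Phi_l2^{lp/(2a)}\Big).$$
Let $l_0\to\infty$ and then $i\to\infty$.

**The case $\pi>p$.** By (10) and the definition of $A_l$,
$$A_l^{2s+1}\le\mu(S_l)^{-1/\pi}(2^{l/a}/n)^s .$$
Lemma 5 then gives the following bound, which is valid for every $\pi\ge p$:
$$\Psi(n)\le Cn^{-\theta}\sum_{l=0}^{l_*}\Phi_l^\gamma2^{l\theta/a}. \tag{12}$$
This settles the convergent case.

For the converse, fix $l_0$. For $l\le l_0$, let $j_l$ be the largest integer with
$$2^{j_l(2s+1)}\le n2^{-l/a}\Phi_l^{-2/\pi}.$$
Then $c2^{-j_ls}\le e_{j_l,l}\Phi_l^{1/\pi}\le2^{-j_ls}$. For large $n$ we also have $j_l\ge l$, $e_{j_l,l}\le1$ and $\mu_{j_l,l}\ge\Phi_l/2$. Apply Lemma 2(a) to $e_{j_l,l}\mathbf 1_{S_{j_l,l}}$. It gives $\rho_{j_l}\ge cx_l$, where
$$x_l=2^{-j_lsp}\Phi_l^{1-p/\pi}\ge n^{-\theta}\Phi_l^\gamma2^{l\theta/a}.$$
Since $\pi>p$, Lemma 4 shows that the $x_l$ with a common value of $j_l$ sum to at most $C$ times the largest of them. Hence
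$$\liminf_nn^\theta\Psi(n)\ge c\sum_{l\le l_0}\Phi_l^\gamma2^{l\theta/a},$$
with $c$ independent of $l_0$. Letting $l_0\to\infty$ proves Theorem 2. ∎

**Proof of Corollary 1.** The weight is nonincreasing, so $\mu_{j,l}=\Phi_l=2^{-\beta l}$. If $a\beta\gamma>\theta$, then $\mathcal J<\infty$ and Theorem 2 applies.

Suppose that $a\beta\gamma<\theta$. Let $l_n$ be the largest integer with $2^{l_n(2s'+1+1/a)}\le n$. By (10) and $j\ge l$, every admissible pair has $l\le l_n$. So (12) gives
$$\Psi(n)\le Cn^{-\theta}2^{l_n(\theta/a-\beta\gamma)}\asymp2^{-l_n(s'p+\beta)}\asymp n^{-\zeta}.$$
This calculation also shows that $\zeta<\theta$.

For $l=l_n$ we have $c2^{-ls'}\le e_{l,l}\le2^{-ls'}\le1$. Lemma 2(a) therefore applies to $e_{l,l}\mathbf 1_{S_{l,l}}$, and gives $\rho_l\ge c2^{-l(s'p+\beta)}\ge cn^{-\zeta}$. Theorem 1 completes the proof. ∎

### A.7 Proof of Theorem 3

In Steps 2–4 of Section A.5, take $\Lambda=\{0\}$ and $E_0=[0,1)$. The data are then IID with independent normal errors, and the resulting lower bound is $cA_0^p\asymp n^{-\theta}$. Step 5 gives the term $n^{-a}$.

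For the upper bound, independence of the two processes, the Cauchy–Schwarz inequality and (5) give, for every $I\in\mathcal D_j$,
$$E|W_{k,I}|^2\le C\,\frac{2^j}m\sum_{i\in\mathbb Z}|\mathrm{Cov}(\epsilon_0,\epsilon_i)|\le C\,\frac{2^j}m . \tag{13}$$
Put $\delta_1=1-(1+1/a)/(2s+1)$, which is positive because $s>1/(2a)$. Take $j=j_*$ and a fixed odd $K>\max(2p,2a/\delta_1)$. We use the projection of $\bar F_j$ on $[-M,M]$ as the estimator.

By Proposition 1 and (8), a block is inactive on a given $I\in\mathcal D_j$ with probability at most $Cn^{-\delta_1}$. Put $v(u)=B_j(u)+(2^j/n)^{1/2}$. By (7), (8), (13) and Markov's inequality,
$$P\big(|\hat F_{k,j}(u)-F(u)|>xv(u)\big)\le C/x+Cn^{-\delta_1}.$$
Lemma 3 then gives
$$P\big(|\bar F_j(u)-F(u)|>xv(u)\big)\le Cx^{-K/2}+Cn^{-a}.$$
After projection the error is at most $2M$, so its $p$th moment is at most $C\{v(u)^p+n^{-a}\}$. Finally, $\|v\|_p^p\le Cn^{-\theta}$. ∎

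### A.8 Proof of Theorem 4

On $I\in\mathcal D_j$, define
$$v_j=E|W_{1,I}|+\kappa(2^j/m)^{1/2}$$
if a block is inactive on $I$ with probability at most $1/16$. Otherwise put $v_j=1$. We first show, in both settings of the theorem and for almost every $u$, that
$$|\hat F(u)-F(u)|\le C\min\Big\{1,\ \min_{0\le j\le J}\big(B_j(u)+v_j(u)\big)\Big\} \tag{14}$$
outside an event of probability at most $4(J+1)\{n^{-p}+K\alpha(m)\}$. We omit $u$ from the notation where possible.

*Every interval comes close to $F$.* Consider the event that block $k$ is active on $I$ and
$$\phi_I(u)^\top\Gamma_{k,I}^{-1}W_{k,I}>\kappa(2^j/m)^{1/2}.$$
It has probability at most $1/2$. In setting (i) this follows from symmetry. In setting (ii) it follows from (13) and Chebyshev's inequality, for a suitable $\kappa_0$.

By (7), (8) and Markov's inequality for $|V_{k,I}|$, there is therefore $C_2$ such that
$$P(y_k^->F+C_2B_j)\le5/8 .$$
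If the left end of $Q_j$ exceeds $F+C_2B_j$, then at least $3K/4$ of these events occur. By Lemma 3 and the choice of $K$, this has probability at most $n^{-p}+K\alpha(m)$. The right end is treated in the same way. Outside these two events,
$$\mathrm{dist}(F,Q_j)\le C_2B_j. \tag{15}$$

*Well observed levels give short intervals.* Suppose that inactivity on $I$ has probability at most $1/16$. By (7), (8) and Markov's inequality, there is $C_3$ such that
$$P\big(y_k^-<F-C_3(B_j+v_j)\big)\le1/8 .$$
If the left end of $Q_j$ lies below $F-C_3(B_j+v_j)$, then at least $K/4$ of these events occur. The right end is similar. So, outside two further events with the same probability bound as before,
$$Q_j\subset[F-C_3(B_j+v_j),\ F+C_3(B_j+v_j)]. \tag{16}$$

*The projections.* If $t'$ is the projection of $t$ on an interval $Q$, then
$$|t'-F|\le\max\{|t-F|,\ \mathrm{dist}(F,Q)\}.$$
After a level $j$ at which (16) holds, the error is at most $C_3(B_j+v_j)$. By (15) and the monotonicity of the $B_j$, it stays below $\max(C_2,C_3)(B_j+v_j)$ at all later steps. At the other levels $v_j=1$, and the final error is always at most $2M$. A union bound over the levels proves (14).

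The exceptional event contributes at most $C\{n^{-p}\log n+(\log n)^2m^{-a}\}$ to the risk. The first of these terms is at most $Cm^{-p/2}$, and $m^{-p/2}$ is bounded by both $\Psi(m)$ and $m^{-\theta}$.

*Proof of (i).* In this part, $e_j$, $\tau_j$ and $\rho_j$ are computed with $m$ in place of $n$. By (8), $v_j\le8\sigma_j+\kappa(2^j/m)^{1/2}$. So Proposition 1 shows that Lemma 2(b) applies to $v_j$.

If $j\le J$ is the first index with $v_j\ge B_j$, the minimum in (14) is at most $2(v_j\wedge B_{j-1})$. If there is no such index, it is at most $2B_J$. Moreover,
$$(v_j\wedge B_{j-1})^p\le(v_j\wedge\tau_{j-1})^p+B_{j-1}^p\mathbf 1_{\{B_{j-1}>\tau_{j-1}\}},$$
and $B_J\le1\le e_J$. Sum over $j$, integrate against $\mu$ and apply Lemma 2. The $p$th power of the right side of (14) thus has integral at most $C\Psi(m)$. This proves the first inequality.

For the second, apply Lemma 2(a) at sample size $n$ to the function $(m/n)^{1/2}(e_j\wedge\tau_j)$. Summing over $j$ gives $\Psi(m)\le2(n/m)^{p/2}\Psi(n)$, and Theorem 1 applies. If $\mathcal J<\infty$, Theorem 2 gives $\Psi(m)\asymp m^{-\theta}$ and $a>\theta$, which proves the last claim.

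*Proof of (ii).* Let $j$ be the largest integer with $2^{j(2s+1)}\le m$. By Proposition 1 and (8), inactivity on any $I\in\mathcal D_j$ has probability at most $Cm^{-\delta_1}$, which is below $1/16$ for large $n$. Then (13) gives $v_j\le C(2^j/m)^{1/2}$. Hence $\|B_j+v_j\|_p^p\le Cm^{-\theta}$, and (14) completes the proof. ∎
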